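\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\RL}{R^{\rm L}_T}
\newcommand{\RC}{R^{\rm C}_T}
\newcommand{\RV}{R^{\rm V}_T}
\newcommand{\Lip}{{\rm Lip}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{A Topological Characterization of KKT Regrets for Online Non-convex Optimization with Long Term Constraints}
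\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which non-convex constraints a deterministic online algorithm can make the violation of the Karush-Kuhn-Tucker conditions vanish against arbitrary losses. The Lagrangian residual is tested against Lipschitz functions of the decision, so that residuals at distant points cannot cancel. Under a Mangasarian-Fromovitz condition, the answer is topological. The three regrets of Lagrangian residual, complementarity and cumulative constraint violation can all vanish if and only if some component of the feasible set has nonzero Euler characteristic. For long term constraints, the smallest attainable violation is given exactly by a max-min formula over those cells of the constraint arrangement that have nonzero index. A method of multipliers (named OCMM) attains this value with Lagrangian residual regret $\cO(T^{-1/n})$ over $T$ rounds in dimension $n\geq3$, and this rate is optimal for every constraint system considered. Randomization removes the obstruction, but no bounded number of random bits does.
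\end{abstract}

\section{Introduction}\label{sec:intro}
In offline optimization, a smooth loss has a Karush-Kuhn-Tucker (KKT) point on every nonempty compact feasible set that satisfies a constraint qualification, whatever the shape of that set. This paper asks whether the same is true online, where each decision is made before its loss is known and the KKT conditions are required on average. We show that it is not, and we identify exactly the constraints for which it is.

For non-convex losses, the classical regret can be minimized with the help of a global optimization oracle \cite{SN2020}. Other works use first-order criteria. The local regret of \cite{HSZ2017} evaluates the current decision on a window of recent losses. Gradient equilibrium \cite{AJT2025} asks that the average of the observed gradients vanish. The papers \cite{Cai2024,Ahunbay2024} compare the learner with small modifications of its own decisions in a convex set, which leads to first-order correlated equilibria of non-concave games.

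We consider feasible sets of the form
\[
\Phi=\{x\in\cC: g_i(x)\leq0,\ i=1,\ldots,p\},
\]
where $\cC\subset\bR^n$, $n\geq2$, is convex and compact with diameter $D_0$, and the $g_i$ may be non-convex. Long term constraints, which bound only the sums $\sum_tg_i(x^t)$, were studied for convex problems in \cite{MJY2012,JHA2016,YN2020}. For non-convex constraints, a perturbed-leader method is analyzed in \cite{PXH2023}, and the local regret in \cite{JPX2026}.

At round $t$ the learner chooses $x^t\in\cC$, a multiplier $\lambda^t\in\bR^p_+$ and a vector $w^t$ in the normal cone $N_{\cC}(x^t)$. Then the loss $f_t$ is revealed. The Lagrangian residual of the round is
\[
\cH_t:=\nabla f_t(x^t)+\sum_{i=1}^p\lambda_i^t\nabla g_i(x^t)+w^t.
\]
Zhang, Liu and Xiao \cite{ZLX2022} proposed to judge the learner by its violation of the KKT conditions. For a deterministic proximal method of multipliers they proved $\|\frac1T\sum_t\cH_t\|=\cO(T^{-1/8})$, long term violation $\cO(T^{-1/8})$ and a scaled complementarity residual $\cO(T^{-1/4})$. Their analysis assumes quadratic minorants of the constraints whose augmented Lagrangian is convex, and it leaves open which non-convex constraints can be handled at all.

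A small value of $\|\frac1T\sum_t\cH_t\|$ need not say anything about the decisions. If $f_t(x)=\|x\|^2$ for all $t$, then alternating between any two feasible points $\pm x$ with zero multipliers makes it vanish. We therefore allow cancellation only between nearby decisions. For $\phi:\cC\to\bR^n$, let $\|\phi\|_{\Lip}$ be the larger of $\max_{\cC}\|\phi\|$ and the Lipschitz constant of $\phi$. The regrets of Lagrangian residual, complementarity and constraint violation are
\begin{gather*}
\RL:=\sup_{\|\phi\|_{\Lip}\leq1}\frac1T\sum_{t=1}^T\langle\phi(x^t),\cH_t\rangle,\qquad
\RC:=\frac1T\sum_{t=1}^T\sum_{i=1}^p\lambda_i^t|g_i(x^t)|,\\
\RV(h):=\max_{1\leq i\leq p}\frac1T\sum_{t=1}^Th_i(x^t).
\end{gather*}
Constant fields $\phi$ give the Lagrangian regret of \cite{ZLX2022}. The continuous map $h:\cC\to\bR^p$ is $g$ for long term constraints and $[g]_+$ for cumulative violation. For bounded multipliers, $\RC$ and $\RV([g]_+)$ both tend to zero if and only if the average of $\|\lambda^t-[\lambda^t+g(x^t)]_+\|$ does. The latter is the complementarity residual of \cite{ZLX2022} at unit scale.

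The answer is stated in the following terms. Let
\[
U(x):=\{\nabla g_i(x):g_i(x)=0\}\cup\{w\in N_{\cC}(x):\|w\|=1\},\qquad x\in\cC.
\]
A vector $a$ is \emph{inward at $x$} if $\langle u,a\rangle<0$ for all $u\in U(x)$. A continuous field $v$ is \emph{inward} if $v(x)$ is inward at every $x\in\cC$. The \emph{walls} $\cW$ consist of the boundary of $\cC$ and the points of $\cC$ where some $g_i$ vanishes. A \emph{chamber} is a connected component of the open set $\cC\setminus\cW$. Its \emph{index} is the Brouwer degree
\[
\ind(A):=\deg(-v,A,0),
\]
where $v$ is any inward field. We shall see that the index of a feasible chamber is the Euler characteristic $\chi$ of its closure. Let $\cE$ be the set of chambers of nonzero index, let $\Delta$ be the unit simplex of $\bR^p$, and define
\begin{equation}\label{eq:Gamma}
\Gamma(h):=\max_{y\in\Delta}\ \min_{A\in\cE}\ \max_{x\in\bar A}\ \langle y,h(x)\rangle.
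\end{equation}
Algorithm \ref{alg} describes the online chamber method of multipliers (OCMM). The constants $\kappa_f$ and $\kappa$ are specified in Section \ref{sec:aux}.

\begin{algorithm}[ht]
\caption{An online chamber method of multipliers (OCMM).}\label{alg}
\KwIn{a continuous map $\Psi:\cC\to\bR^q$ with $\|\Psi\|\leq1$; $M_0=0\in\bR^{n\times q}$; $y^1=0\in\bR^p$.}
\For{$t\leftarrow1$ \KwTo $T$}{
Choose $A_t\in\cE$ minimizing $\max_{x\in\bar A}\langle y^t,h(x)\rangle$, and put $S_t(x):=M_{t-1}\Psi(x)$\;
Find $x^t\in\bar A_t$, $\lambda^t\geq0$ and $w^t\in N_{\cC}(x^t)$ such that $\lambda^t_ig_i(x^t)=0$ for all $i$, $\|\lambda^t\|_1+\|w^t\|\leq2\kappa\kappa_f$ and
\begin{equation}\label{eq:step}
\kappa_f\|S_t(x^t)\|+\Big\langle S_t(x^t),\sum_i\lambda_i^t\nabla g_i(x^t)+w^t\Big\rangle\leq0.
\end{equation}

Receive $\nabla f_t(x^t)$\;
Update $M_t=M_{t-1}+\cH_t\Psi(x^t)^{\top}$ and $y^{t+1}=[y^t+h(x^t)-\Gamma(h)\mathbf 1]_+$\;
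}
\end{algorithm}

Write $r_T:=T^{-1/n}$ for $n\geq3$ and $r_T:=T^{-1/2}\log T$ for $n=2$. Assuming that every point of $\cC$ has an inward vector, we prove the following.
\begin{itemize}
\item OCMM attains $\RL=\cO(r_T)$, $\RC=0$ and $\RV(h)\leq\Gamma(h)+\cO(T^{-1/2})$. It also attains $\|\frac1T\sum_t\cH_t\|=\cO(T^{-1/2})$.
\item The value $\Gamma(h)$ is exact: no deterministic algorithm with vanishing $\RL$ and $\RC$ can guarantee a smaller limit. The rate $T^{-1/n}$ cannot be improved either, even for convex constraints. Both lower bounds use only linear losses.
\item The regrets $\RL$, $\RC$ and $\RV([g]_+)$ can all be made to vanish deterministically if and only if some component $K$ of $\Phi$ has $\chi(K)\neq0$. For the shell $1\leq\|x\|\leq2$, this happens exactly in odd dimensions.
\item A randomized algorithm attains $\bE\RL=\cO(r_T)$ with feasible decisions whenever $\Phi\neq\emptyset$. Algorithms with boundedly many random bits remain subject to the bound $\Gamma(h)$.
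\end{itemize}

Several ingredients have precedents. Condition \eqref{eq:step} and its quadratic potential follow deterministic calibration and defensive forecasting \cite{KF2008,VTS2005}. The contrast between fixed point and minimax procedures appears in \cite{FH2021}, and the equivalence of fixed points and regret minimization on convex sets in \cite{HK2007}; see also \cite{Ahunbay2024}. The update of $y^t$ is Blackwell's \cite{Blackwell1956}, and our choice of $\Psi$ is a form of chaining \cite{GG2015}. The role of the Euler characteristic for zeros of inward fields goes back to Poincar\'e and Hopf, and was extended to nonsmooth sets in \cite{BK1997,CC2000}. Hiding a zero at the end of a long tube is an idea of \cite{HPV1989}. To our knowledge, the characterization of KKT regrets, formula \eqref{eq:Gamma} and the matching rates are new.

Section \ref{sec:aux} develops the properties of chambers and of OCMM. Section \ref{sec:regret} proves the upper and lower bounds. Section \ref{sec:random} treats randomized algorithms, and Section \ref{sec:conclusion} concludes.

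\section{Auxiliary Properties of OCMM}\label{sec:aux}
Assumptions \ref{a1} and \ref{a2} are in force throughout. Assumption \ref{a3} is used only in Section \ref{sec:random}.

\begin{assumption}\label{a1}
The functions $f_t$ and $g_i$ are continuously differentiable on $\bR^n$. There are constants $\kappa_f>0$ and $\kappa_g\geq1$ with $\|\nabla f_t\|\leq\kappa_f$ and $\|\nabla g_i\|\leq\kappa_g$ on $\cC$.
\end{assumption}
\begin{assumption}\label{a2}
At every $x\in\cC$ there is an inward vector.
\end{assumption}
\begin{assumption}\label{a3}
The gradients $\nabla f_t$ are $L_f$-Lipschitz on $\cC$ for a constant $L_f>0$.
\end{assumption}

At feasible points, Assumption \ref{a2} is the Mangasarian-Fromovitz condition. It forces $\cC$ to have interior points. If $\cC$ has interior points and the $g_i$ are convex, it follows from Slater's condition. If the $g_i$ are smooth and $\cC$ is a ball or a box, then by Sard's theorem it holds after almost every shift of the constraint levels.

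The graph of $U$ is compact. Hence a vector that is inward at $x$ is inward at nearby points, and inward fields stay inward under small uniform perturbations. The inward vectors at a point form a convex cone. A partition of unity therefore gives a smooth, compactly supported field $d$ on $\bR^n$ which is inward. After scaling,
\begin{equation}\label{eq:d}
\langle u,d(x)\rangle\leq-1\qquad\text{for all }x\in\cC,\ u\in U(x).
\end{equation}
We fix $d$ and put
\[
\kappa:=\max_{\cC}\|d\|,\qquad B:=\kappa_f(1+2\kappa\kappa_g),\qquad\nu_h:=\max_{\cC}\|h\|.
\]
Note that $|\Gamma(h)|\leq\nu_h$.

Let $N(x)$ be the cone of vectors $u=\sum_{i:g_i(x)=0}\lambda_i\nabla g_i(x)+w$ with $\lambda\geq0$ and $w\in N_{\cC}(x)$. By \eqref{eq:d}, every such representation satisfies
\begin{equation}\label{eq:mult}
\|\lambda\|_1+\|w\|\leq-\langle u,d(x)\rangle\leq\kappa\|u\|,
\end{equation}
so $N(x)$ is closed. Call $x\in\cC$ \emph{stationary} for $f$ if $-\nabla f(x)\in N(x)$. The feasible stationary points are the KKT points. At a non-stationary point there is an inward vector $a$ with $\langle\nabla f(x),a\rangle<0$: separate $-\nabla f(x)$ from $N(x)$ and add a small multiple of $d(x)$. In particular, a minimizer of $f$ on $\Phi$ is a KKT point.

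The first lemma bounds the first-order gain from moving every decision along an inward field, which is the kind of regret studied in \cite{Cai2024,Ahunbay2024}.

\begin{lemma}\label{lem:test}
Let $v$ be a Lipschitz inward field. There is $c_v\geq0$ such that
\begin{equation}\label{eq:cv}
\langle\nabla g_i(x),v(x)\rangle\leq c_v|g_i(x)|,\qquad x\in\cC,\ i=1,\ldots,p.
\end{equation}
For every such constant and all decisions and multipliers,
\[
\frac1T\sum_{t=1}^T\langle\nabla f_t(x^t),-v(x^t)\rangle\leq\|v\|_{\Lip}\RL+c_v\RC.
\]
\end{lemma}
\begin{proof}
The left side of \eqref{eq:cv} is negative on a neighborhood of $\{g_i=0\}$ in $\cC$. Outside that neighborhood $|g_i|$ is bounded away from zero, so $c_v$ exists. Since $\langle w^t,v(x^t)\rangle\leq0$, we have
\[
\langle\nabla f_t(x^t),-v(x^t)\rangle\leq\langle\cH_t,-v(x^t)\rangle+c_v\sum_i\lambda_i^t|g_i(x^t)|.
\]
Averaging over $t$ proves the claim.
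\end{proof}

As a consequence, the regrets certify stationarity when the loss does not change.

\begin{proposition}\label{prop:static}
Suppose that $f_t=f$ for all $t$ and $\RL+\RC\to0$. If $P\subset\cC$ is compact and contains no stationary point of $f$, then the fraction of rounds with $x^t\in P$ tends to zero.
\end{proposition}
\begin{proof}
Let $\varepsilon>0$. At each $x\in P$ choose an inward vector $a$ with $\langle\nabla f(x),a\rangle<-1$. At each other $x\in\cC$ choose one with $\langle\nabla f(x),a\rangle<\varepsilon$. These properties persist on a neighborhood of $x$, which in the second case we take disjoint from $P$. A partition of unity gives a smooth inward field $v$ with $\langle\nabla f,-v\rangle\geq\mathbf 1_P-\varepsilon$ on $\cC$. By Lemma \ref{lem:test}, the fraction is at most $\varepsilon+o(1)$.
\end{proof}

Besides the basic properties of the Brouwer degree \cite{Deimling1985}, we use three classical facts. An ENR is a retract of an open subset of a Euclidean space.
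\begin{itemize}
\item[(T1)] A continuous map from the boundary of a ball in $\bR^n$ to $\bR^n\setminus\{0\}$ of degree zero has a nowhere vanishing continuous extension to the ball (Hopf; see \cite[\S7]{Milnor1965}).
\item[(T2)] If $A\subset\bR^n$ is open and connected and $n\geq2$, any finite subset of $A$ can be moved into any open ball in $A$ by a diffeomorphism that is the identity outside a compact subset of $A$. (Apply the homogeneity lemma \cite[\S4]{Milnor1965} to one point at a time.)
\item[(T3)] Let $K\subset\bR^n$ be a compact ENR, and let $F:K\to K$ be homotopic to the identity. If all fixed points of $F$ lie in a set $A\subset K$ that is open in $\bR^n$, then $\deg({\rm id}-F,A,0)=\chi(K)$ (Lefschetz-Hopf; see \cite[Chapter VII]{Dold1980}).
\end{itemize}

\begin{lemma}\label{lem:index}
The following assertions hold.
\begin{itemize}
\item[(i)] If $A$ is a chamber and $v:\bar A\to\bR^n$ is continuous and inward at every point of $\partial A$, then $\deg(-v,A,0)=\deg(-d,A,0)$.
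\item[(ii)] The set $\cE$ is finite and $\sum_{A\in\cE}\ind(A)=1$. In particular, $\cE\neq\emptyset$.
\item[(iii)] The chambers that meet $\Phi$ are exactly the sets $A=K\setminus\cW$, where $K$ is a component of $\Phi$. For these, $\bar A=K$ and $\ind(A)=\chi(K)$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\cW$ the set $U(x)$ is nonempty, so inward vectors are nonzero there. Since $\partial A\subset\cW$, the linear homotopy from $v$ to $d$ has no zero on $\partial A$. This proves (i).

The zeros of $d$ in $\cC$ form a compact subset of $\cC\setminus\cW$, so they lie in finitely many chambers. By additivity, the indices sum to $\deg(-d,{\rm int}\,\cC,0)$. For $x_0\in{\rm int}\,\cC$, both $d(x)$ and $x_0-x$ have negative inner product with every unit normal at $x\in\partial\cC$. Hence this degree equals that of $x\mapsto x-x_0$, which is $1$. This proves (ii).

For (iii), let $g_0+1$ be the gauge of $\cC$ centered at $x_0$, and let $G:=\max\{g_0,g_1,\ldots,g_p\}$. Then $\Phi=\{G\leq0\}$ and $\Phi\setminus\cW=\{G<0\}$. The subgradients of $g_0$ on $\partial\cC$ are nonzero normals. Thus the directional derivative $G'(x;d(x))$ is negative on $\{G=0\}$. It is upper semicontinuous in $x$, and $G$ has compact sublevel sets. So there is $\delta>0$ with $G'(x;d(x))\leq-\delta$ whenever $|G(x)|\leq\delta$.

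Let $F_\tau$ be the flow of $d$. It follows that $F_\tau(\Phi)\subset\{G<0\}$ for $\tau>0$. It also follows that the time of first entry into $\Phi$ is finite and continuous on the open set $\{G<\delta\}$. Flowing until that time retracts this set onto $\Phi$. Hence $\Phi$ is a compact ENR, and each component $K$ is a path connected compact ENR, open in $\Phi$ and forward invariant.

The set $A=K\cap\{G<0\}$ is open, and it is closed in $\cC\setminus\cW$. It is dense in $K$ and path connected, because the flow pushes points and paths of $K$ into $A$. So $A$ is a chamber, and these chambers cover $\Phi\setminus\cW$. By (T3), $\deg({\rm id}-F_\tau,A,0)=\chi(K)$ for all $\tau>0$. Finally, $({\rm id}-F_\tau)/\tau\to-d$ uniformly as $\tau\downarrow0$, which gives $\ind(A)=\chi(K)$.
\end{proof}

The next two lemmas show that a chamber of nonzero index always offers the learner a good decision, and that the adversary can dictate where in the chamber it lies.

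\begin{lemma}\label{lem:step}
For every $A_t\in\cE$ and every continuous $S_t:\cC\to\bR^n$, the triple $(x^t,\lambda^t,w^t)$ required by OCMM exists.
\end{lemma}
\begin{proof}
Write $A=A_t$ and $S=S_t$. If $S$ vanishes at a point of $\bar A$, take that point with zero multipliers. Otherwise the field
\[
v:=-S+\frac{\|S\|}{2\kappa}\,d
\]
has no zero on $\bar A$, so $\deg(-v,A,0)=0\neq\ind(A)$. By Lemma \ref{lem:index}(i), there are $x\in\partial A$ and $u\in U(x)$ with $\langle u,v(x)\rangle\geq0$. By \eqref{eq:d}, this implies $\langle u,S(x)\rangle\leq-\|S(x)\|/(2\kappa)$. Take $x^t=x$. If $u=\nabla g_i(x)$ with $g_i(x)=0$, put $\lambda_i^t=2\kappa\kappa_f$; otherwise put $w^t=2\kappa\kappa_fu$. Set all other multipliers to zero. Then \eqref{eq:step} holds.
\end{proof}

\begin{lemma}\label{lem:hopf}
For each $A\in\cE$, let $B_A\subset A$ be an open ball. There is a smooth inward field on $\bR^n$ whose zeros in $\cC$ all lie in $\bigcup_{A\in\cE}B_A$.
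\end{lemma}
\begin{proof}
Subtracting a small regular value from $d$ gives an inward field $v$ with finitely many zeros in $\cC$. For each chamber $A$ containing a zero, choose a closed ball $D\subset A$, with $D\subset B_A$ if $A\in\cE$. By (T2), we can compose $v$ with a diffeomorphism supported in $A$ so that all its zeros in $A$ lie in the interior of $D$. This does not change $v$ on $\cW$, and by excision $\deg(-v,{\rm int}\,D,0)=\ind(A)$. If $A\notin\cE$, use (T1) to redefine $v$ inside $D$ without zeros.

The result is a continuous inward field with no zero on the compact set $\cC\setminus\bigcup_{A\in\cE}B_A$. Any sufficiently close smooth approximation has the same properties.
\end{proof}

We now choose the map $\Psi$.

\begin{lemma}\label{lem:features}
For every $T\geq2$ there is a continuous $\Psi:\cC\to\bR^q$, with $\|\Psi\|\leq1$ and first coordinate $1/\sqrt2$, that has the following property. If $\|\cH_t\|\leq B$ for all $t$ and $M_T=\sum_{t=1}^T\cH_t\Psi(x^t)^{\top}$, then
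\[
\RL\leq c_0\,r_T\big(\|M_T\|_F/\sqrt T+B\big),
\]
where $c_0$ depends only on $n$ and $D_0$.
\end{lemma}
\begin{proof}
Below, $c$ denotes constants depending only on $n$ and $D_0$. Enclose $\cC$ in a cube of side $D_0$. For $j\geq0$, let $\psi_{j,k}$ be the $(2^j+1)^n$ piecewise multilinear nodal functions of the grid of mesh $2^{-j}D_0$. They are nonnegative and sum to one. Put
\[
J=\lceil n^{-1}\log_2T\rceil,\qquad b_j=2^{j(n/2-1)},\qquad b=\sum_{j=0}^Jb_j\leq c\sqrt T\,r_T.
\]
Let the coordinates of $\Psi$ be $1/\sqrt2$ and all $\sqrt{b_j/(2b)}\,\psi_{j,k}$ with $j\leq J$. Then $\|\Psi\|\leq1$.

Let $\|\phi\|_{\Lip}\leq1$. Extend each coordinate of $\phi$ to a $1$-Lipschitz function on the cube bounded by $1$. Let $\phi_j$ be the interpolant of $\phi$ on grid $j$, and $\phi_{-1}=0$. Then $\|\phi-\phi_j\|\leq c2^{-j}$ pointwise. The interpolation spaces are nested, so $\phi_j-\phi_{j-1}=\sum_k\theta_{j,k}\psi_{j,k}$, where the $\theta_{j,k}\in\bR^n$ are the nodal values of this difference. Thus $\|\theta_{j,k}\|\leq c2^{-j}$ and $\sum_k\|\theta_{j,k}\|^2\leq cb_j^2$. Hence $\phi_J=Q\Psi$ for a matrix $Q$ with
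\[
\|Q\|_F^2\leq\sum_{j=0}^J\frac{2b}{b_j}\,cb_j^2=2cb^2.
\]
Therefore $\frac1T\sum_t\langle\phi(x^t),\cH_t\rangle\leq\|Q\|_F\|M_T\|_F/T+cB2^{-J}$, and the claim follows.
\end{proof}

The last lemma provides a random perturbation of the identity with which an adversary can stay positively correlated for $T$ rounds, although it must have a zero. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:hide}
Let $0<\rho\leq1/2$. For every $T$ there are independent finitely valued random variables $\xi_1,\ldots,\xi_N$ with $N>T$, a map $\Theta:\bR^n\to\bR^n$ determined by them, and maps $a_1,\ldots,a_T$ from $\bR^n$ to the unit sphere, such that:
\begin{itemize}
\item[(i)] $\Theta(\zeta)=\zeta$ if $\|\zeta\|_\infty\geq\rho$, and $\|\Theta(\zeta)\|_\infty\leq1$ otherwise;
\item[(ii)] $\Theta$ is $c_\rho T^{1/n}$-Lipschitz, where $c_\rho$ depends only on $n$ and $\rho$;
\item[(iii)] $a_t$ is determined by $\xi_1,\ldots,\xi_t$, and for every $\zeta\in\bR^n$,
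\[
\bE\big[\langle a_t(\zeta),\Theta(\zeta)\rangle\mid\xi_1,\ldots,\xi_{t-1}\big]\geq\rho/2.
\]
\end{itemize}
\end{lemma}

\section{Regret Analysis of OCMM}\label{sec:regret}
We first bound the three regrets of OCMM. The loss $f_t$ may be chosen with knowledge of $x^t$.

\begin{theorem}\label{th:upper}
Let $T\geq2$, and run OCMM with the map $\Psi$ of Lemma \ref{lem:features}. For every sequence of losses, the following assertions hold.
\begin{itemize}
\item[(i)] The Lagrangian residuals satisfy
\[
\RL\leq2c_0B\,r_T\qquad\text{and}\qquad\Big\|\frac1T\sum_{t=1}^T\cH_t\Big\|\leq B\sqrt{2/T}.
\]
\item[(ii)] The constraint violation satisfies $\RV(h)\leq\Gamma(h)+(1+\sqrt p)\,\nu_hT^{-1/2}$.
\item[(iii)] The complementarity regret is $\RC=0$.
\end{itemize}
Assertions (i) and (iii) hold for any choice of the chambers $A_t\in\cE$.
\end{theorem}
\begin{proof}
The algorithm is well defined by Lemmas \ref{lem:index} and \ref{lem:step}. Assertion (iii) and the bound $\|\cH_t\|\leq B$ hold by construction. Since $\|\nabla f_t(x^t)\|\leq\kappa_f$, inequality \eqref{eq:step} gives $\langle S_t(x^t),\cH_t\rangle\leq0$. Moreover,
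\begin{equation}\label{eq:potential}
\|M_t\|_F^2\leq\|M_{t-1}\|_F^2+2\langle S_t(x^t),\cH_t\rangle+B^2.
\end{equation}
Hence $\|M_T\|_F\leq B\sqrt T$. The first bound in (i) follows from Lemma \ref{lem:features}. The second follows because the first column of $M_T$ is $\sum_t\cH_t/\sqrt2$.

By \eqref{eq:Gamma} and the choice of $A_t$, we have $\langle y^t,h(x^t)-\Gamma(h)\mathbf 1\rangle\leq0$. Thus
\[
\|y^{t+1}\|^2\leq\|y^t\|^2+(1+\sqrt p)^2\nu_h^2.
\]
Since $y_i^{T+1}\geq\sum_t\big(h_i(x^t)-\Gamma(h)\big)$, assertion (ii) follows.
\end{proof}

The bound $\|M_T\|_F\leq B\sqrt T$ holds for every $\Psi$. So the rate against all test fields $Q\Psi$ with $\|Q\|_F\leq1$ is $BT^{-1/2}$ in every dimension.

We next show that both the value $\Gamma(h)$ and the exponent $1/n$ are optimal. A deterministic algorithm may know $T$, may use all of $f_1,\ldots,f_{t-1}$ to choose $x^t$, and may have unlimited computing power. Its multipliers may be unbounded and may even be chosen in hindsight.

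\begin{theorem}\label{th:lower}
The following assertions hold, with constants independent of $T$ and of the algorithm.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for every deterministic algorithm and every $T$, some sequence of linear losses yields
\[
\RV(h)\geq\Gamma(h)-\varepsilon-c_\varepsilon\big(\RL+\RC\big).
\]
\item[(ii)] There is $c_1>0$ such that, for every deterministic algorithm and every $T$, some sequence of linear losses yields
\[
T^{1/n}\RL+\RC\geq c_1.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $y$ attain the maximum in \eqref{eq:Gamma}, and let
\[
P:=\{x\in\cC:\langle y,h(x)\rangle\leq\Gamma(h)-\varepsilon\}.
\]
Since $\langle y,h\rangle\geq\Gamma(h)-\varepsilon-2\nu_h\mathbf 1_P$ on $\cC$, we have
\begin{equation}\label{eq:fraction}
\RV(h)\geq\Gamma(h)-\varepsilon-\frac{2\nu_h}{T}\sum_{t=1}^T\mathbf 1_P(x^t).
\end{equation}
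Every $A\in\cE$ satisfies $\max_{\bar A}\langle y,h\rangle\geq\Gamma(h)$, so it contains an open ball disjoint from $P$. By Lemma \ref{lem:hopf}, there are a smooth inward field $v$ and $\delta>0$ with $\|v\|\geq\delta$ on $P$.

The decision $x^t$ is determined by the earlier losses, so we may define recursively
\[
f_t(x):=-\kappa_f\big\langle v(x^t)/\|v(x^t)\|,x\big\rangle,
\]
with $f_t=0$ if $v(x^t)=0$. Then $\langle\nabla f_t(x^t),-v(x^t)\rangle\geq\kappa_f\delta\,\mathbf 1_P(x^t)$. Lemma \ref{lem:test} and \eqref{eq:fraction} give (i).

For (ii), fix $0<\rho\leq1/2$ with $\rho<\min_{\cW}\|d\|_\infty$. Take $\Theta$ and $a_t$ from Lemma \ref{lem:hide}, and put $v:=\Theta\circ d$. The compact set $\{x\in\cC:\|d(x)\|_\infty\leq\rho\}$ misses $\cW$, so every $|g_i|$ is bounded away from zero on it. On this set $\|v\|\leq\sqrt n$, and outside it $v=d$. Hence $v$ is inward, and \eqref{eq:cv} holds with a constant $c'$ independent of $T$ and of the $\xi_j$. Likewise $\|v\|_{\Lip}\leq c''T^{1/n}$.

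Define $f_t(x):=-\kappa_f\langle a_t(d(x^t)),x\rangle$. By induction, $x^t$ is determined by $\xi_1,\ldots,\xi_{t-1}$. Lemma \ref{lem:hide}(iii) gives
\[
\bE\,\frac1T\sum_{t=1}^T\langle\nabla f_t(x^t),-v(x^t)\rangle\geq\frac{\kappa_f\rho}2.
\]
Fix an outcome for which the average is at least $\kappa_f\rho/2$. For the corresponding losses, Lemma \ref{lem:test} yields $\kappa_f\rho/2\leq c''T^{1/n}\RL+c'\RC$.
\end{proof}

For cumulative violation, the criterion depends only on the feasible set.

\begin{corollary}\label{cor:euler}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Some component $K$ of $\Phi$ has $\chi(K)\neq0$.
\item[(b)] A deterministic algorithm guarantees $x^t\in\Phi$ for all $t$, $\RC=0$ and $\RL=\cO(r_T)$.
\item[(c)] A deterministic algorithm guarantees $\RL+\RC+\RV([g]_+)=o(1)$ for linear losses.
\end{itemize}
If $p=1$, they are also equivalent to $\Gamma(g)\leq0$.
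\end{corollary}
\begin{proof}
Under (a), the chamber $K\setminus\cW$ belongs to $\cE$ by Lemma \ref{lem:index}. Using it in every round of OCMM gives (b). Clearly (b) implies (c).

If (a) fails, then on each $A\in\cE$ some $g_i$ is positive. Taking $y=\mathbf 1/p$ shows that $\Gamma([g]_+)>0$, so Theorem \ref{th:lower}(i) rules out (c). For $p=1$, the inequality $\Gamma(g)\leq0$ says that some $A\in\cE$ is feasible, which is (a).
\end{proof}

Under (a), the Lagrangian regret of \cite{ZLX2022} is thus $\cO(T^{-1/2})$, with no constraint violation and no complementarity residual. The following examples satisfy both Assumption \ref{a2} and Slater's condition.

\begin{example}
Let $\cC=\{\|x\|\leq2\}$ and $g(x)=1-\|x\|^2$. The field $v(x)=x$ is inward on the unit sphere, so the open unit ball has index $(-1)^n$. The shell therefore has index $1-(-1)^n$. Hence $\Gamma(g)=0$ for odd $n$ and $\Gamma(g)=1$ for even $n$. In even dimensions, a deterministic algorithm with vanishing $\RL$ and $\RC$ can be forced to the largest possible violation.
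\end{example}

\begin{example}
Consider the approximate orthogonality constraint $g(X)=\|X^{\top}X-I\|_F^2-1/4$ on $\bR^{m\times k}$ with $m\geq k\geq2$. Let $\cC$ be a ball containing $\Phi$ in its interior. Take a skew-symmetric $J\neq0$ and put $v(X)=X(I-X^{\top}X+J)$. Feasible matrices have full column rank, so $v$ has no zero on $\Phi$. Also, $\langle\nabla g,v\rangle=-4\|X(X^{\top}X-I)\|_F^2<0$ on $\{g=0\}$. So every feasible chamber has index zero, and $\Gamma(g)>0$.
\end{example}

\begin{example}
With several constraints, the long term formulation can overcome the obstruction. Let $\cC=[-4,4]\times[-2,2]$ and
\[
g_1(x)=1-\|x-(2,0)\|^2,\qquad g_2(x)=1-\|x+(2,0)\|^2,\qquad g_3(x)=\tfrac14-x_1^2.
\]
The set $\Phi$ consists of two rectangles with one hole each, so Corollary \ref{cor:euler}(a) fails. Each hole has index $1$. On the first hole $g\leq(1,-8,-3/4)$, and on the second $g\leq(-8,1,-3/4)$. Choosing the first when $y_1\leq y_2$ and the second otherwise shows that $\Gamma(g)\leq-3/4$.
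\end{example}

\section{Randomized Algorithms for Online Optimization with Non-convex Constraints}\label{sec:random}
In this section the losses also satisfy Assumption \ref{a3}, and they are fixed before the learner draws its random choices. A separation argument can then replace Lemma \ref{lem:step}, and no condition on the topology is needed.

\begin{proposition}\label{prop:random}
If $\Phi\neq\emptyset$ and $T\geq2$, there is a randomized algorithm with $x^t\in\Phi$ for all $t$, $\RC=0$ and $\bE\RL\leq3c_0B\,r_T$.
\end{proposition}
\begin{proof}
Keep $\Psi$, $M_t$ and $S_t$ as in OCMM. Let $Z$ be the compact set of triples $z=(x,\lambda,w)$ with $x\in\Phi$, $\lambda\geq0$, $\lambda_ig_i(x)=0$ for all $i$, $w\in N_{\cC}(x)$ and $\|\lambda\|_1+\|w\|\leq\kappa\kappa_f$. For an admissible loss $f$, put
\[
\ell(z,f):=\Big\langle S_t(x),\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+w\Big\rangle.
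\]
A minimizer of $f$ on $\Phi$ is a KKT point, so by \eqref{eq:mult} there is $z\in Z$ with $\ell(z,f)=0$. The functions $\ell(\cdot,f)$ are equicontinuous. Hence there is a finite $Z_t\subset Z$ with $\min_{z\in Z_t}\ell(z,f)\leq B^2/2$ for all $f$.

The vectors $(\ell(z,f)-B^2/2)_{z\in Z_t}$ form a convex set disjoint from the open positive orthant. Separation gives a probability distribution on $Z_t$ under which $\bE\,\ell(z,f)\leq B^2/2$ for all $f$. Draw $(x^t,\lambda^t,w^t)$ from it. Then \eqref{eq:potential} gives $\bE\|M_T\|_F^2\leq2B^2T$, and Lemma \ref{lem:features} completes the proof.
\end{proof}

An algorithm that uses $b$ random bits in total is a mixture of $k=2^b$ deterministic algorithms. The next result defeats all of them at once.

\begin{proposition}\label{prop:bits}
For every $\varepsilon>0$ there is $c'_\varepsilon$ with the following property. For every $T$ and any $k$ deterministic algorithms, there is one sequence of admissible losses on which each of them satisfies
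\[
\RV(h)\geq\Gamma(h)-\varepsilon-c'_\varepsilon\,k\,\big(\RL+\RC\big).
\]
\end{proposition}
\begin{proof}
Take $P$ and $v$ from the proof of Theorem \ref{th:lower}(i). We claim that there is $c>0$ such that, for any $k$ points $x_1,\ldots,x_k\in\cC$, some admissible $f$ satisfies
\begin{equation}\label{eq:kpoints}
\langle\nabla f(x_j),-v(x_j)\rangle\geq\frac ck\,\mathbf 1_P(x_j),\qquad j=1,\ldots,k.
\end{equation}
Applying the claim in each round to the $k$ current decisions, and then using Lemma \ref{lem:test} and \eqref{eq:fraction}, proves the proposition.

Since $v\neq0$ on $P$, the flow-box theorem gives, centered at each point of $P$, smooth coordinates $(s,\omega)$ with $|s|<3$ and $\|\omega\|<3$ in which $-v$ is a positive constant times $\partial/\partial s$. Fix finitely many such charts whose cores $\{|s|<1,\|\omega\|<1\}$ cover $P$. Let $\beta:\bR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$.

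In a given chart, let $\Sigma$ consist of $0$ and the $s$-coordinates of those $x_j$ that lie in the chart. Define
\[
\gamma:=\frac{\int\beta(r)\dist(r,\Sigma)\,dr}{\int\beta(r)\,dr},\qquad
\tilde f(s,\omega):=\beta(\|\omega\|)\int_{-3}^s\beta(r)\big(\gamma-\dist(r,\Sigma)\big)\,dr.
\]
The points within $1/(4k)$ of $\Sigma$ have measure at most $1$, so $1/(16k)\leq\gamma\leq2$. By the choice of $\gamma$, the function $\tilde f$ has compact support in the chart. Extended by zero, it has a bounded Lipschitz gradient, with bounds independent of $k$ and of the points.

At each $x_j$ in the chart, $\partial\tilde f/\partial s=\beta(\|\omega\|)\beta(s)\gamma$. This is nonnegative, and it equals $\gamma$ in the core. Summing over the charts and multiplying by a small fixed constant gives an admissible $f$ that satisfies \eqref{eq:kpoints}.
\end{proof}

In particular, suppose that every component of $\Phi$ has Euler characteristic zero. Then reducing $\bE[\RL+\RC+\RV([g]_+)]$ to $\eta$ requires at least $\log_2(1/\eta)-\cO(1)$ random bits.

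\section{Conclusion}\label{sec:conclusion}
We have characterized the regular constraint systems for which deterministic online algorithms can satisfy the KKT conditions in the long run. The smallest attainable violation is $\Gamma(h)$. Cumulative violation can vanish exactly when some component of the feasible set has nonzero Euler characteristic. The optimal Lagrangian residual regret is of order $T^{-1/n}$ for $n\geq3$; for $n=2$ our bounds differ by a logarithmic factor. The lower bounds concern $\RL$, so they do not conflict with the bounds of \cite{ZLX2022} for constant test fields.

These results describe what is attainable, not its computational cost. Each round of OCMM solves a problem of fixed point type, and we do not claim a running time polynomial in $n$. The optimal rate for randomized algorithms and the extension of \eqref{eq:Gamma} to degenerate constraints are not determined here.

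\appendix
\section{Proof of Lemma \ref{lem:hide}}\label{app}
\begin{proof}
Write $z=(z_1,z')\in\bR\times\bR^{n-1}$. Let $\sat$ clip every coordinate to $[-1,1]$, so that $\|\sat(z)\|\geq\min\{1,\|z\|\}$. We move the zero of $\sat$ to the far end of a long tube, along a thread whose position inside the tube is random.

\emph{Step 1: the tube.} Let $m=\lceil(T+1)^{1/n}\rceil$ and $N=m^n$. Let $Q_0$ be the cube of side $40$ centered at the origin. Enumerate the cubes of side $40$ centered at the points of $40\cdot(\{1,\ldots,m\}\times\{0,\ldots,m-1\}^{n-1})$ as $Q_1,\ldots,Q_N$, in back-and-forth order, so that $Q_{j-1}$ and $Q_j$ share a facet for $j=1,\ldots,N$. Note that $z_1\geq20$ on $Q_j$ for $j\geq1$.

Run a curve through $Q_0,\ldots,Q_N$ that joins the centers of the shared facets. In each cube it is either a straight segment or a quarter circle of radius $20$ normal to the two facets. It crosses $Q_0$ and $Q_N$ straight. The closed normal discs of radius $10$ along the curve form a tube. Its piece in each cube is a cylinder or a quarter of a solid torus, which meets the boundary of the cube only in its two end discs.

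The tube has coordinates $(s,\omega)\in[-1,N]\times\{\omega\in\bR^{n-1}:\|\omega\|\leq10\}$. On $Q_j$, the coordinate $s\in[j-1,j]$ is affine in arc length. The coordinate $\omega$ refers to an orthonormal normal frame that is constant on segments and rotates with the tangent on arcs, with $\omega=z'$ on $Q_0$. Both coordinates are continuous, and on each piece they are Lipschitz with an absolute constant.

\emph{Step 2: the field.} Let $\xi_1,\ldots,\xi_N$ be independent and uniform on $\{-6,-2,2,6\}$. Put $\xi_{-1}=\xi_0=0$, and let $\xi(s)$ be the piecewise linear interpolant of these values. In the tube, define
\[
\eta=\omega-(\xi(s),0,\ldots,0),\qquad r=\max\{\|\eta\|,\,2(s-N+1)\},\qquad\tau=\min\{1,[2-r]_+\},
\]
and
\[
V(z)=\Big(\min\{\sat(z_1),\,2r-1\},\ \ \tau\sat(\eta)+(1-\tau)\sat(z')\Big).
\]
Outside the tube, put $V(z)=\sat(z)$.

The two formulas agree on the lateral boundary and on the final disc, where $r\geq2$. They also agree on the initial disc, where $\sat(z_1)=-1$ and $\eta=z'$. Hence $V$ is Lipschitz on $\bR^n$ with a constant depending only on $n$, and $\|V\|_\infty\leq1$.

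We claim that
\begin{equation}\label{eq:Vlow}
\|V(z)\|\geq1/4\quad\text{unless $z$ lies in the tube and }s>N-1.
\end{equation}
Outside the tube, $\|z\|\geq10$ and so $\|V(z)\|\geq1$. In the tube with $s\leq N-1$ we have $r=\|\eta\|$, and there are four cases.
\begin{itemize}
\item If $r\leq1/4$, then $V_1\leq-1/2$.
\item If $1/4\leq r\leq1$, then the last $n-1$ coordinates of $V$ equal $\eta$.
\item If $r\geq1$ and $s\geq0$, then $V_1=1$.
\item If $r\geq1$ and $s\leq0$, then the last $n-1$ coordinates equal $\sat(\eta)$, which has norm at least $1$.
\end{itemize}
This proves \eqref{eq:Vlow}.

\emph{Step 3: rescaling.} For $\zeta\in\bR^n$, put
\[
z=\frac{120m}{\rho}\,\zeta,\qquad\theta=\min\big\{1,[2-2\|\zeta\|_\infty/\rho]_+\big\},\qquad\Theta(\zeta)=\theta V(z)+(1-\theta)\zeta.
\]
Assertions (i) and (ii) follow, since $m\leq3T^{1/n}$.

The tube lies in $\{\|z\|_\infty\leq60m\}$, and on this set $\theta=1$. Outside it, $\|\zeta\|_\infty>\rho/2$ and $V(z)=\sat(z)$. There a coordinate of $\zeta$ of largest modulus has the same sign as the corresponding coordinate of $V(z)$, which equals $\pm1$. Together with \eqref{eq:Vlow}, this shows that $\|\Theta(\zeta)\|\geq\rho/2$ unless $z$ lies in the tube and $s>N-1$.

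\emph{Step 4: the responses.} For $t\leq T\leq N-1$, define
\[
a_t(\zeta)=\begin{cases}(1,0,\ldots,0)&\text{if $z$ lies in the tube and }s>t,\\ \Theta(\zeta)/\|\Theta(\zeta)\|&\text{otherwise.}\end{cases}
\]
This map is determined by $\xi_1,\ldots,\xi_t$. In the second case, $\langle a_t(\zeta),\Theta(\zeta)\rangle\geq\rho/2$ for every outcome.

In the first case, the inner product is $V_1(z)\geq-1$, and it equals $1$ unless $|\omega_1-\xi(s)|<1$. Here $\xi(s)$ is a convex combination of $\xi_j$ and $\xi_{j+1}$ for some $j\geq t$, and one of the two has weight at least $1/2$. Conditionally on all the other variables, $\xi(s)$ therefore takes four equally likely values at mutual distance at least $2$. At most one of them satisfies $|\omega_1-\xi(s)|<1$. The conditional expectation in (iii) is thus at least $3/4-1/4\geq\rho/2$.
\end{proof}

\end{document}
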